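# Lower Bounds for Aggregation with Delays in the Plane and on Series-Parallel Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online aggregation with delays has a constant competitive ratio on the line. The lower bounds proved there, $4$ for deterministic and $e$ for randomized algorithms, are also the best published bounds for general metrics. This paper shows that the ratio is unbounded already in the Euclidean plane.

We first prove a theorem that turns a hierarchy of routes, of the kind used in classical online Steiner tree lower bounds, into a lower bound for aggregation with delays. The bound is linear in the depth of the hierarchy. On unweighted series-parallel graphs of diameter at most $\Delta$, it gives $\lfloor\log_2\Delta\rfloor/24$, which has the order of the distortion of embedding such graphs into trees. On $n$ points in the plane, it gives $\Omega(\sqrt{\log n/\log\log n})$, even when all points lie in an arbitrarily thin strip. The latter bound also holds for online service with delay in the plane and for facility location with delay on the line.

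All bounds apply to randomized algorithms that know the linear delay rates and the input distribution. In particular, no learning-augmented algorithm has constant robustness in these settings.

## 1 Introduction

A supplier who ships goods from a depot saves money by combining orders, but pays for the time that orders spend waiting. Aggregation with delays models this decision. Requests appear over time at points of a rooted metric space. The algorithm may at any moment buy a tree containing the root, which clears the requests pending on it. The goal is to minimize the total length bought plus the total waiting cost.

The problem is well understood on the line. The deterministic competitive ratio lies in $[4,5]$ (Bienkowski et al. 2013, 2020). Lu et al. (2026) placed the randomized ratio in $[e,e+1]$ and gave learning-augmented algorithms with constant robustness and consistency. They proposed extending the study to trees and general metrics. For general metrics on $n$ points, the best upper bound is $O(\log n)$ (Azar and Touitou 2020), while the best published lower bounds are the constants inherited from the line.

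The classical online Steiner tree problem has a logarithmic lower bound, but its proof does not apply here. That proof hides a cheap route and reveals it through finer and finer requests. With delays, a route bought by the optimum serves only requests that have already arrived. At that moment the online algorithm sees all of them, together with their urgency.

Our first result overcomes this obstacle. The adversary requests all candidate terminals repeatedly, and reveals which repetition mattered only by stopping. At each level of the hierarchy, $L$ groups of candidates repeat on $L$ different time scales. An online algorithm must keep up with most of these groups or pay separately at most levels. The optimum attends to each group only during its last repetition. A suitable hierarchy of depth $L$ therefore forces ratio $\Omega(L)$.

Our second result applies this theorem to series-parallel graphs of diameter $\Delta$ and gives the bound $\Omega(\log\Delta)$. The standard approach to such graphs embeds them into random trees and loses a factor $O(\log\Delta)$. Our bound shows that every algorithm loses this much.

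Finally, we realize the hierarchy by parallel segments in the plane. Thickening the line into an arbitrarily thin strip thus destroys the constant ratio. Table 1 compares our bounds with earlier ones. Our contributions are the following.

1. We prove a general lower bound for any service model that contains a *route system* (Theorem 2).
2. We prove an $\Omega(\log\Delta)$ lower bound on series-parallel graphs (Theorem 3).
3. We prove an $\Omega(\sqrt{\log n/\log\log n})$ lower bound in the Euclidean plane (Theorem 4).
4. We extend the last bound to delivery tours and service with delay in the plane, and to facility location with delay on the line (Theorem 5).

**Table 1.** Competitive ratios of randomized algorithms.

| Setting | Upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Aggregation, line | $e+1$ | $e$ | – |
| Aggregation, unweighted series-parallel graphs | $O(\log^2\Delta)$ (Remark 3) | $e$ | $\Omega(\log\Delta)$ |
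| Aggregation, plane | $O(\log n)$ | $e$ | $\Omega(\sqrt{\log n/\log\log n})$ |
| Service with delay, plane | $O(\log n)$ | $e$ | $\Omega(\sqrt{\log n/\log\log n})$ |
| Facility location with delay, line | $O(\log n)$ | constant | $\Omega(\sqrt{\log n/\log\log n})$ |

## 2 Related Work

**Aggregation on Lines and Trees.** On the line with deadlines, the optimal ratios are $4$ for deterministic algorithms (Bienkowski et al. 2020) and $e$ for randomized ones (Lu 2026). Trees of depth $D$ admit $O(D)$-competitive algorithms for deadlines (Buchbinder et al. 2017) and for delays (Ahmadian et al. 2026).

We borrow two devices from this literature. Reissuing requests, so that serving them early is wasted, underlies the single-phase lower bounds of Bienkowski et al. (2020). Random pauses of length $W^{2h}$, paired with delay rates $W^{1-2h}$, come from the lower bound of Lu et al. (2026).

**Network Design and Service with Delay.** Aggregation in a general metric is also called Steiner tree with delay. Azar and Touitou (2020) gave $O(\log n)$-competitive algorithms for it and for facility location with delay, a problem they had introduced earlier (Azar and Touitou 2019).

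Super-constant lower bounds are known for set cover with delay (Azar et al. 2020). They transfer to node-weighted and directed Steiner trees (Azar and Touitou 2020), and Touitou (2021) made them nearly logarithmic. These results rely on encoding set cover and do not cover undirected edge costs.

Online service with delay (Azar et al. 2017) has an $O(\log n)$-competitive algorithm (Touitou 2023). Bienkowski et al. (2026) settle the version with unknown delay functions on uniform lines. They note that $4$ and $e$ remain the best lower bounds when delay functions are known.

**Classical Online Network Design.** Our geometric constructions are high-branching versions of classical ones. These are the diamond graphs of Imase and Waxman (1991), the rows of points of Alon and Azar (1993), and the nested clusters of Fotakis (2008). Azar and Touitou (2020) observe that classical and delayed problems do not reduce to each other in general. Our new ingredient is a request schedule that makes these particular constructions hard in the delayed setting.

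## 3 Preliminaries

**Aggregation with Delays.** A metric space with a root is given in advance. A request $(\tau,x,w)$ arrives at time $\tau$ at the point $x$, and its delay rate $w>0$ is revealed on arrival. If it is served at time $t\ge\tau$, it costs $w(t-\tau)$. A service is a tree containing the root. It costs its length and clears the requests pending at its points. Every request must eventually be served. In the plane, services may use arbitrary Steiner points.

**Other Service Models.** We also consider three variants with the same delay costs.

- In *aggregation by tours*, each service is a closed walk through the root.
- In *service with delay*, a single server starts at the root and moves instantaneously. It pays the distance traveled and clears the requests it visits.
- In *facility location with delay*, a service opens a momentary facility at cost $1$. Each request that it clears pays its distance to the facility.

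**Performance Guarantees.** An algorithm $\mathcal A$ is $r$-competitive if $\mathbb E[\mathrm{cost}(\mathcal A)]\le r\cdot\mathrm{cost}(\mathrm{OPT})$ on every instance fixed in advance. A learning-augmented algorithm is $r$-robust if this inequality holds under all feasible advice. The advice to serve every request on arrival can be generated online. Hence every lower bound on the competitive ratio is also a lower bound on robustness.

**The Known Upper Bound.** The following result is our benchmark. It is not used in the proofs.

**Theorem 1** (Azar and Touitou 2020). *Aggregation with delays on $n$-vertex graphs has a deterministic $O(\log n)$-competitive algorithm.*

## 4 A General Lower Bound

This section isolates the two properties of a service model that our lower bound needs, and then builds the hard instance.

**Route Systems.** Fix an integer $L\ge2$, set $M=2L^L$, and write $[k]=\{1,\dots,k\}$. A *node of depth* $j\in[L]$ is a sequence $v\in[M]^j$, whose entries are called *labels*. Its prefix of length $i$ is denoted by $v|i$. Nodes of depth $L$ are *leaves*.

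Suppose that each node $v$ has a finite set $B_v$ of terminals, and that these sets are pairwise disjoint. A terminal is a named location; only in facility location will several terminals share a location. Each terminal $x$ has a weight $a(x)>0$. We write $a(Q)=\sum_{x\in Q}a(x)$ and require $a(B_v)=1$. Let $V_j$ be the union of the sets $B_v$ of depth $j$, and let $V=\bigcup_jV_j$.

These data form an *$(L,b,g)$-route system*, where $b,g\ge0$, if the following hold.

- **(R1)** Let $j\in[L]$ and $Q\subseteq V_j$. If a solution clears a request at every terminal of $Q$ during some time interval, then its service cost in that interval is at least $a(Q)-g$.
- **(R2)** For every leaf $u$, all requests pending on the *route* $B_{u|1}\cup\dots\cup B_{u|L}$ can be cleared at once at cost at most $b$, provided no terminal holds more than $L$ of them. In service with delay, this is done by a closed walk from the root.

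Thus, terminals of equal depth cannot share cost, whereas the $L$ sets along a route can. The slack $g$ is zero except in service with delay.

**Instance Description.** The instance has $T$ steps, where $T$ is any positive multiple of $M^L$. We cut the steps into consecutive blocks in several ways.

- A *slot* of depth $j$ has $M^{j-1}$ steps. A *period* of depth $j$ consists of $M$ such slots.
- A *class* is a pair $(j,i)\in[L]^2$. Its depth is $j$ and its *rank* is $(j-1)L+i$.
- A *trial* of class $(j,i)$ consists of $2L^{i-1}$ slots of depth $j$. A *round* of this class consists of $L$ trials.

A round of class $(j,i)$ with $i<L$ is a trial of class $(j,i+1)$. A round of class $(j,L)$ is a period of depth $j$, and hence a slot of depth $j+1$. So every trial is a union of rounds of each class of lower rank. We write $h(\rho)$ for the rank of the class of a round $\rho$.

A period of depth $j$ contains $L^{L-i}$ rounds of class $(j,i)$. Give each such round $\rho$ a set $G_\rho\subseteq[M]$ of $L^{i-1}$ labels, so that the rounds of depth $j$ within one period receive disjoint sets. This is possible because

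$$\sum_{i=1}^L L^{L-i}L^{i-1}=L^L\le M.$$

The terminals of $\rho$ are

$$A_\rho=\bigcup\{B_v: v\in[M]^j,\ v_j\in G_\rho\}.$$

Set $W=2|V|T$. Algorithm 1 generates the instance.

> **Algorithm 1: The hard instance**
>
> 1. For every round $\rho$, draw $\sigma_\rho\in[L]$ uniformly and independently. Trial number $\sigma_\rho$ is the *final trial* of $\rho$.
> 2. For $t=1,\dots,T$:
>    - (a) For every round $\rho$ such that step $t$ begins one of its first $\sigma_\rho$ trials, release one request of rate $W^{1-2h(\rho)}$ at each terminal of $A_\rho$.
>    - (b) Let one unit of time pass.
>    - (c) For every round $\rho$ whose final trial ends with step $t$, in increasing order of rank, let $W^{2h(\rho)}$ units of time pass. This half-open interval is the *pause* of $\rho$.

**Theorem 2.** *If a service model has an $(L,b,g)$-route system, then every randomized online algorithm has competitive ratio at least*

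$$\frac{L/8-g}{b+1}.$$

*Proof sketch.* The requests of a round accumulate negligible delay before its pause and prohibitive delay during it. An offline solution therefore needs to visit $A_\rho$ only in the final trial. These visits can be arranged so that one route per step suffices for all $L^2$ classes.

An online algorithm does not know which trial is final. It must serve a terminal of $A_\rho$ in many trials, or risk leaving it for the pause. In the first case, it can share cost among at most $L$ depths. In the second case, (R1) applies to the pause. Either way, the round costs $\Omega(a(A_\rho))$ in expectation, and these weights sum to $LT/2$. The full proof is in the supplementary material. ∎

**Remark 1.** The bound holds even if the algorithm knows the distribution in Algorithm 1. Since $T$ is arbitrary, it also holds when the definition of competitiveness allows an additive constant. The supplementary material shows that it holds for deadlines as well.

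**Remark 2.** The method gives no super-constant bound for aggregation on a tree. Take $g=0$, and let $E_j$ be the set of edges between $V_j$ and the root. By (R1), $E_j$ has length at least $M^j$. The route of a uniformly random leaf uses an edge $f$ with probability at least

$$\max_{j:f\in E_j}M^{-j}\ \ge\ \tfrac12\sum_{j:f\in E_j}M^{-j}.$$

Multiplying by edge lengths and summing gives $b\ge L/2$.

## 5 Lower Bound on Series-Parallel Graphs

This section realizes a route system of depth $L$ using only $L$ distance scales of ratio two.

**Construction.** Let $\Gamma_0$ be a single edge of length $2$ from the root to a vertex $z$. Obtain $\Gamma_j$ from $\Gamma_{j-1}$ by replacing each edge with $M$ parallel paths, numbered $1,\dots,M$. Each path has two edges of length $2^{1-j}$.

A node $v$ of depth $j$ defines a path $P_v$ from the root to $z$ in $\Gamma_j$. It is obtained by replacing every edge of $P_{v|(j-1)}$ with its path number $v_j$, starting from $\Gamma_0$. Let $B_v$ consist of the $2^{j-1}$ new midpoints on $P_v$, each of weight $2^{1-j}$. Our metric is the shortest-path metric of $\Gamma_L$.

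**Theorem 3.** *For every $\Delta\ge4$, there is an unweighted series-parallel graph of diameter at most $\Delta$ on which every randomized algorithm for aggregation with delays has competitive ratio at least $\lfloor\log_2\Delta\rfloor/24$.*

*Proof sketch.* Every route lies on a path of length $2$. Each midpoint of depth $j$ needs its own path of length $2^{1-j}$ to reach the rest of $\Gamma_j$. So the construction is an $(L,2,0)$-route system, and its diameter is $2^L$ edges. ∎

**Remark 3.** Unweighted planar graphs of diameter $\Delta$ embed into random hierarchical trees, of depth $O(\log\Delta)$, with distortion $O(\log\Delta)$ (Konjevod, Ravi, and Salman 2001). Their competitive ratio is therefore at most $O(\log\Delta)$ times the ratio on such trees. With the algorithm of Ahmadian et al. (2026), this is $O(\log^2\Delta)$. Theorem 3 is thus tight up to the competitive ratio on trees. Our graph has $2^{\Theta(L^2\log L)}$ vertices, so the theorem does not give a logarithmic bound in $n$.

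## 6 Lower Bound in the Plane

In the plane, the routes become nearly coincident horizontal segments.

**Construction.** Set $N=4L^2M$ and $\delta_j=N^{-j}$. For a node $v$ of depth $j$, define

$$y(v)=\sum_{i=1}^jv_i\delta_i,\qquad B_v=\{(2k\delta_j,\,2y(v)):k\in[N^j]\}.$$

Each point of $B_v$ has weight $\delta_j$. The root is the origin.

**Theorem 4.** *For every $L\ge2$, there is a set of $2^{O(L^2\log L)}$ points in the strip $[0,2]\times[0,1/L^2]$ on which every randomized algorithm for aggregation with delays has competitive ratio at least $L/32$. Hence the ratio on $n$ points in the Euclidean plane is $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof sketch.* Points of depth $j$ are at least $2\delta_j$ apart, which gives (R1). The horizontal segment of a leaf passes so close to the points of its prefixes that all of them can be attached at total cost below $1$. So the construction is an $(L,3,0)$-route system. ∎

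## 7 Lower Bounds for Other Service Models

Theorem 2 uses only (R1) and (R2), so it applies to the other models of Section 3.

**Construction.** For tours and for service with delay, we keep the points of Section 6. For facility location, we work on the real line. There, for a node $v$ of depth $j$, the set $B_v$ consists of $2N^j$ terminals located at $y(v)$, each of weight $\delta_j/2$.

**Theorem 5.** *Every randomized algorithm has competitive ratio $\Omega(\sqrt{\log n/\log\log n})$ on $n$ points for each of the following problems:*

1. *aggregation by tours in the Euclidean plane;*
2. *service with delay in the Euclidean plane;*
3. *facility location with delay on the real line, with uniform opening costs.*

The proof is in the supplementary material.

## 8 Conclusion

We have shown that the constant competitive ratio and constant robustness available on the line do not extend to the plane or to series-parallel graphs. On series-parallel graphs, a logarithmic dependence on the diameter is unavoidable.

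Our bounds in terms of $n$ are not matched by an algorithm: the ratio in the plane lies between $\Omega(\sqrt{\log n/\log\log n})$ and $O(\log n)$. The gaps of one on the line remain open. So does the existence of a constant-competitive algorithm on trees, which would make Theorem 3 tight.

# Supplementary Material

## Proof of Theorem 2

We begin by counting rounds and their weights.

**Lemma 1.** *There are at most $T$ rounds, and $\sum_\rho a(A_\rho)=LT/2$. For each terminal $x$, the rounds $\rho$ with $x\in A_\rho$ occupy pairwise disjoint sets of steps.*

*Proof.* A round of rank $1$ has $2L$ steps, and the length at least doubles with each rank. Hence there are at most $T/L$ rounds.

A round of class $(j,i)$ has $2L^iM^{j-1}$ steps. The set $A_\rho$ is the union of $L^{i-1}M^{j-1}$ disjoint sets of weight $1$. So the rounds of one class have total weight $T/(2L)$, and there are $L^2$ classes.

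Finally, let $x\in B_v$, where $v$ has depth $j$. In each period of depth $j$, the label $v_j$ belongs to $G_\rho$ for at most one round $\rho$ of depth $j$. Distinct periods are disjoint. ∎

### Offline Cost

Fix any outcome of the numbers $\sigma_\rho$.

**Lemma 2.** *For every period of depth $j$, there is a bijection from $[M]$ to its slots with the following property. For every round $\rho$ of depth $j$ in the period, the labels of $G_\rho$ are mapped into the final trial of $\rho$.*

*Proof.* Process the classes $(j,1),\dots,(j,L)$ in this order. Consider a round $\rho$ of class $(j,i)$. Its final trial has $2L^{i-1}$ slots.

A label already placed in this trial belongs to a round of some class $(j,i')$, with $i'<i$, that is contained in the trial. There are $L^{i-1-i'}$ such rounds, each with $L^{i'-1}$ labels. The number of occupied slots is therefore

$$\sum_{i'<i}L^{i-1-i'}L^{i'-1}=(i-1)L^{i-2}<L^{i-1}.$$

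So the $L^{i-1}$ labels of $G_\rho$ fit into free slots of the trial. After all classes are processed, map the unused labels bijectively to the unused slots. ∎

**Lemma 3.** $\mathrm{cost}(\mathrm{OPT})\le(b+1)T$.

*Proof.* For a step $t$, let $u_j(t)$ be the label that Lemma 2 assigns to the slot of depth $j$ containing $t$. At the start of step $t$, after the arrivals, we clear the route of the leaf $u(t)=(u_1(t),\dots,u_L(t))$.

We claim that, as $t$ ranges over a period of depth $j$, the prefix $u(t)|j$ takes every value in $[M]^j$ exactly once. For $j=1$, this is the bijection of Lemma 2. For $j>1$, each slot of depth $j$ is a period of depth $j-1$. Within that slot, $u_j(t)$ is constant, and $u(t)|(j-1)$ takes every value once by induction. The $M$ slots carry the $M$ different labels, which proves the claim.

Let $\rho$ be a round of dep$j$, and let $v$ be a node of depth $j$ with $v_j\in G_\rho$. The slot labeled $v_j$ lies in the final trial of $\rho$. By the preceding argument, it contains a step $t$ with $u(t)|j=v$. All requests of $\rho$ have arrived by the start of its final trial. Hence all of them are served by the start of the last step of that trial.

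By Lemma 1, a terminal therefore never holds more than $L$ pending requests. Property (R2) bounds the service cost by $bT$.

Now consider a request of a round of rank $h$. It is served before the pause of its own round. Pauses of higher rank occur only after the last step of a round of rank $h$. So the request waits through at most $T$ unit intervals and at most $T$ pauses, all of rank below $h$. Its waiting time is at most

$$2TW^{2h-2},\tag{S1}$$

and its delay cost is at most $2T/W$. There are at most $|V|T$ requests, so the total delay cost is at most $2|V|T^2/W=T$. ∎

### Online Cost

Fix a deterministic online algorithm $\mathcal A$.

For a round $\rho$ and $s\le\sigma_\rho$, consider the last step of trial $s$. The *checkpoint* $c(\rho,s)$ is the time at which this step's unit interval, and its pauses of rank below $h(\rho)$, have elapsed. In particular, the pause of $\rho$ starts at $c(\rho,\sigma_\rho)$.

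Call a request released by $\rho$ in trial $s$ *early* if $\mathcal A$ serves it strictly before $c(\rho,s)$. A request has the weight of its terminal. Define

$$X_\rho=\frac1L\cdot(\text{total weight of the early requests of }\rho),$$

$$Y_\rho=\text{total weight of the requests released by }\rho\text{ in its final trial that are not early}.$$

**Lemma 4.** *For every outcome,*

$$\mathrm{cost}(\mathcal A)\ge\sum_\rho X_\rho-gT\qquad\text{and}\qquad\mathrm{cost}(\mathcal A)\ge\sum_\rho Y_\rho-gT.$$

*Proof.* Let $J_t$ be the half-open time interval formed by step $t$ and its pauses. Let $Q_t$ be the set of terminals at which an early request is served during $J_t$.

An early request is served in $J_t$ for some step $t$ of its own trial. By Lemma 1, distinct requests at one terminal belong to trials with disjoint sets of steps. Hence

$$\sum_ta(Q_t)=L\sum_\rho X_\rho.$$

For each $t$, some depth $j$ satisfies $a(Q_t\cap V_j)\ge a(Q_t)/L$. By (R1), the service cost in $J_t$ is at least $a(Q_t)/L-g$. Summing over $t$ gives the first inequality.

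For the second inequality, consider the pause of a round $\rho$ of rank $h$. The requests counted in $Y_\rho$ have not been served before the pause. They lie at distinct terminals of one depth. By (R1), the service cost during the pause is at least the weight of those served during it, minus $g$.

Each of the others accumulates delay cost $W^{1-2h}W^{2h}=W\ge1$ during the pause, which is at least its weight. So the cost incurred during the pause is at least $Y_\rho-g$. The pauses are disjoint, and there are at most $T$ of them. ∎

**Lemma 5.** *For every round $\rho$, we have $\mathbb E[X_\rho+Y_\rho]\ge a(A_\rho)/2$.*

*Proof.* Condition on $\sigma_{\rho'}$ for all $\rho'\ne\rho$. For each $s\in[L]$, all values $\sigma_\rho\ge s$ give the same checkpoint $c(\rho,s)$ and the same input strictly before it. Since $\mathcal A$ is deterministic and online, they also give the same actions strictly before it.

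For $x\in A_\rho$, let $U_x$ be the set of indices $s$ such that the request at $x$ in trial $s$ is early when $\sigma_\rho=L$. By the previous paragraph, for any value of $\sigma_\rho$ and any $s\le\sigma_\rho$, this request is early if and only if $s\in U_x$.

Write $k=|U_x|$. The request at $x$ in the final trial fails to be early with probability $1-k/L$. The expected number of early requests of $\rho$ at $x$ is

$$\sum_{s\in U_x}\Pr[\sigma_\rho\ge s]=\sum_{s\in U_x}\frac{L-s+1}{L}\ge\frac{1+\dots+k}{L}\ge\frac{k^2}{2L}.$$

The contribution of $x$ to the conditional expectation of $X_\rho+Y_\rho$ is therefore at least

$$a(x)\left(\frac{k^2}{2L^2}+1-\frac kL\right)=a(x)\left(\frac12+\frac12\Bigl(1-\frac kL\Bigr)^2\right)\ge\frac{a(x)}2.$$

Sum over $x\in A_\rho$ and remove the conditioning. ∎

*Proof of Theorem 2.* Average the two inequalities of Lemma 4, and apply Lemmas 5 and 1. This gives

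$$\mathbb E[\mathrm{cost}(\mathcal A)]\ge\frac14\sum_\rho a(A_\rho)-gT=\Bigl(\frac L8-g\Bigr)T.$$

For a randomized algorithm, the same bound follows by conditioning on its random choices. Hence some fixed instance in the support has expected online cost at least $(L/8-g)T$. By Lemma 3, its optimum is at most $(b+1)T$. ∎

### Deadlines

Replace the delay rate of each request of rank $h$ by a deadline $W^{2h}/2$ time units after its arrival. Since $W^2\ge4T$, bound (S1) shows that the offline solution meets every deadline. A request counted in $Y_\rho$ reaches its deadline before the pause of $\rho$ ends, so it must be served during that pause. Lemma 4 therefore still holds, and Lemma 5 is unchanged.

## Proof of Theorem 3

Set $L=\lfloor\log_2\Delta\rfloor$. The graph $\Gamma_L$ is series-parallel, and all its edges have length $2^{1-L}$. Every vertex lies on a path of length $2$ from the root to $z$. Any two vertices thus lie on a closed walk of length $4$, so their distance is at most $2$. After rescaling, $\Gamma_L$ is unweighted and has diameter at most $2^L\le\Delta$. Scaling all lengths and delay rates by the same factor does not change competitive ratios.

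By induction on $j$, the paths $P_v$ with $v\in[M]^j$ partition the edges of $\Gamma_j$. Hence the sets $B_v$ are pairwise disjoint. Each has weight $2^{j-1}\cdot2^{1-j}=1$.

**Property (R1).** Each edge of $\Gamma_j$ expands into a subgraph of $\Gamma_L$ that meets the rest of the graph only at the two endpoints of that edge. Within this subgraph, the endpoints are at distance $2^{1-j}$.

Suppose that a service contains a midpoint $x\in V_j$. Follow a simple path in the service from $x$ toward the root, up to the first other vertex of $\Gamma_j$. This subpath crosses the expansion of one of the two edges of $\Gamma_j$ at $x$, so its length is at least $2^{1-j}=a(x)$.

Every edge of $\Gamma_j$ has exactly one endpoint in $V_j$. The subpaths for different $x$ are therefore edge-disjoint. Summing over the services in a time interval gives (R1) with $g=0$.

**Property (R2).** For a leaf $u$, the path $P_u$ has length $2$ and contains the root and every set $B_{u|j}$. So (R2) holds with $b=2$.

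Theorem 2 now gives the ratio $L/24$. ∎

## Proof of Theorem 4

Since $M<N$, the number $y(v)$ has a base-$N$ expansion with the nonzero digits $v_1,\dots,v_j$. Distinct nodes therefore have distinct values $y(v)$, and the sets $B_v$ are pairwise disjoint. Each has weight $N^j\delta_j=1$.

For a leaf $u$ and $0\le j\le L$, with $y(u|0)=0$ and $\delta_0=1$, we have

$$0\le y(u)-y(u|j)\le M\sum_{i>j}\delta_i\le2M\delta_{j+1}=\frac{\delta_j}{2L^2}.\tag{S2}$$

The case $j=0$ shows that all points lie in $[0,2]\times[0,1/L^2]$.

**Property (R1).** The origin and the points of $V_j$ are distinct points of the grid $2\delta_j\mathbb Z^2$. So the open disks of radius $\delta_j$ around the points of $V_j$ are disjoint and avoid the origin. A service containing $x\in V_j$ has length at least $\delta_j=a(x)$ inside the disk around $x$. Summing over disks and services gives (R1) with $g=0$.

**Property (R2).** For a leaf $u$, take the vertical segment from the origin to $(0,2y(u))$ and the horizontal segment from there to $(2,2y(u))$. By (S2), their total length is at most $2+1/L^2$. The horizontal segment contains $B_u$.

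For each $j\in[L-1]$, join the $N^j$ points of $B_{u|j}$ to the horizontal segment by vertical segments. By (S2), this costs at most $N^j\cdot\delta_j/L^2=1/L^2$. The total length is at most $2+1/L\le3$, so (R2) holds with $b=3$.

Theorem 2 gives the ratio $L/32$. The number of points, including the root, is

$$1+\sum_{j=1}^L(MN)^j\le2(MN)^L=2\bigl(16L^{2L+2}\bigr)^L.$$

For large $n$, the largest $L$ for which this is at most $n$ satisfies $L=\Theta(\sqrt{\log n/\log\log n})$. ∎

## Proof of Theorem 5

**Tours.** The disk argument for (R1) applies to closed walks through the root. Doubling the tree from (R2) gives a closed walk of length at most $6$. So the points of Section 6 form an $(L,6,0)$-route system, and the ratio is at least $L/56$.

**Service with Delay.** Suppose that the server visits all points of a nonempty set $Q\subseteq V_j$ during some time interval. Join one point of $Q$ to the origin by a segment, which has length at most $3$. Together with the server's walk, this gives a connected set containing $Q$ and the origin. By the disk argument, the walk has length at least $a(Q)-3$.

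The closed walks used for tours give (R2). So the points form an $(L,6,3)$-route system, and the ratio is at least $(L-24)/56$.

**Facility Location.** Distinct nodes of depth $j$ have locations at least $\delta_j$ apart. Hence a facility is at distance less than $\delta_j/2$ from at most one of them.

Let $Q\subseteq V_j$, and suppose that a request at each terminal of $Q$ is cleared during some time interval. Consider a node $v$ of depth $j$.

- If a facility is opened in this interval at distance less than $\delta_j/2$ from $y(v)$, assign its opening cost $1\ge a(Q\cap B_v)$ to $v$.
- Otherwise, each request cleared at a terminal of $Q\cap B_v$ pays at least $\delta_j/2$, which is the weight of that terminal.

No cost is counted twice, so (R1) holds with $g=0$.

For a leaf $u$, open a facility at $y(u)$ and connect at most $L$ requests from each terminal of its route. By (S2), the cost is at most

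$$1+\sum_{j=1}^LL\cdot2N^j\cdot\frac{\delta_j}{2L^2}=2.$$

So this is an $(L,2,0)$-route system on at most $2M^L$ distinct points, and the ratio is at least $L/24$.

In all three cases the number of points is $2^{O(L^2\log L)}$. Choosing $L$ as in the proof of Theorem 4 completes the proof. ∎
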